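\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\hS}{\hat{\Sigma}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lp}{\preccurlyeq}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Rates of Multi-Pass Stochastic Gradient Descent on Hard Learning Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pillaud-Vivien, Rudi and Bach showed that averaged stochastic gradient descent (SGD) with several passes over the data reaches optimal rates on a class of hard least-squares problems. We give a short proof of their theorem. It consists of three lemmas, and its only external ingredient is the Golden--Thompson inequality. It needs no analysis of batch gradient descent, no perturbation expansion and no sharp uniform-norm bound on the iterates. The outcome is one explicit, dimension-free bound, valid for any number of iterations. We recover the theorem as printed in finite dimension, and its optimal rate in any separable Hilbert space. In the second, non-optimal regime, the dimension-free statement needs a logarithmic correction: we prove the corrected statement and give a counterexample to the printed one.
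\end{abstract}

\section{Introduction}

Stochastic gradient descent is usually run for several passes over the data, whereas much of its theory concerns a single pass. For least-squares regression, Pillaud-Vivien, Rudi and Bach~\cite{prb} identified problems on which the additional passes improve the rate of convergence. These problems are described by three exponents:
\begin{itemize}
\item[(a)] $\alpha$, for the decay of the eigenvalues of the covariance operator;
\item[(b)] $r$, for the regularity of the best predictor;
\item[(c)] $\mu$, for the size of individual feature vectors relative to the covariance operator.
\end{itemize}
Their Theorem~1 makes two assertions on the expected excess risk after $t$ iterations on $n$ observations. If $\mu\alpha<2r\alpha+1<\alpha$, then $t=\Theta(n^{\alpha/(2r\alpha+1)})$ gives the rate $O(n^{-2r\alpha/(2r\alpha+1)})$. If $\mu\alpha\geq 2r\alpha+1$, then $t=\Theta((n\log n)^{1/\mu})$ gives the rate $O(n^{-2r/\mu})$.

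The original proof goes through sixteen lemmas. It compares SGD with batch gradient descent, studies the latter as a spectral filter in a scale of norms that reaches the uniform norm, and controls the difference between the two algorithms by an expansion in powers of the step-size.

We show that these steps can be avoided by comparing SGD directly with one deterministic vector. The error splits into two recursions. The first is handled by expanding a square, and the second by a one-line induction on its covariance. A standard inequality between empirical and population covariances then concludes.

The second assertion requires care. We prove it as printed in finite dimension, where~\cite{prb} states it. That paper also extends it to Hilbert spaces, and there it is false by a power of $\log n$ (Proposition~\ref{prop:lower}). In that setting we prove the version to which the estimates of~\cite{prb} lead, with $n/\log n$ both in the number of iterations and in the rate.

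\section{Least-squares regression in a Hilbert space}

Let $\rho$ be a distribution on $\X\times\R$ and let $\Phi:\X\to\h$ be a feature map into a separable real Hilbert space, of finite or infinite dimension. We write
\[
f_\theta(x)=\langle\theta,\Phi(x)\rangle,\qquad F(\theta)=\tfrac12\E(y-f_\theta(x))^2,\qquad F_*=\inf_\h F,\qquad \Sigma=\E[\Phi(x)\otimes\Phi(x)].
\]
Let $f_*$ be the orthogonal projection of $\E[y|x]$ onto the closure of $\{f_\theta:\theta\in\h\}$ in $L_2=L_2(\rho_\X)$. It equals $f_{\theta_*}$ whenever $F$ has a minimizer $\theta_*$. By orthogonality,
\begin{equation}\label{eq:orth}
F(\theta)-F_*=\tfrac12\|f_\theta-f_*\|_{L_2}^2,\qquad \E\big[(y-f_*(x))\Phi(x)\big]=0.
\end{equation}
For a positive semi-definite operator $A$ we set $A_\lambda=A+\lambda I$ and $\|v\|_A^2=\langle v,Av\rangle$, so that $\|f_\theta\|_{L_2}=\|\theta\|_\Sigma$. The positive eigenvalues of $\Sigma$ are denoted $\lambda_m$, with orthonormal eigenvectors $e_m$. The functions $\lambda_m^{-1/2}f_{e_m}$ are then orthonormal in $L_2$.

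\subsection{Main assumptions}

The assumptions are those of~\cite{prb}, with the same numbering.
\begin{itemize}
\item[\textbf{(A1)}] \emph{The sample $(x_i,y_i)_{1\leq i\leq n}$ consists of independent draws from $\rho$.}
\item[\textbf{(A2)}] \emph{Almost surely, $\|\Phi(x)\|\leq R$, $|y-f_*(x)|\leq\sigma$ and $|y|\leq M$.}
\item[\textbf{(A3)}] \emph{Almost surely, $\Phi(x)\otimes\Phi(x)\lp\kappa_\mu^2R^{2\mu}\Sigma^{1-\mu}$, where $\mu\in[0,1]$.}
\item[\textbf{(A4)}] \emph{$\tr\Sigma^{1/\alpha}<\infty$, where $\alpha>1$.}
\item[\textbf{(A5)}] \emph{$f_*=\sum_m\lambda_m^{r-1/2}\phi_mf_{e_m}$ with $S^2=\sum_m\phi_m^2<\infty$, where $r\geq0$.}
\end{itemize}
Assumption (A5) is the source condition in the form of~\cite[Remark~3]{prb}. When $\theta_*$ exists and has minimal norm, $S=\|\Sigma^{1/2-r}\theta_*\|$. The original theorem lists a sixth assumption, which it uses in the form ``$\E[y|x]-f_*$ is bounded''. This follows from (A2). We do not assume that $\E[y|x]=f_*$.

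\subsection{Related work}

\textbf{Multiple passes.} The comparison with batch gradient descent used in~\cite{prb} comes from Lin and Rosasco~\cite{lr}. It also underlies the later analyses of M\"ucke, Neu and Rosasco~\cite{mnr}, who assume that $\theta_*\in\h$, and of Zou et al.~\cite{zou}, who assume a sub-Gaussian design and a Gaussian prior. Stability arguments~\cite{hrs,vary} treat multi-pass SGD, as we do, as an optimizer of the empirical risk, but they do not give the rates considered here. We know of no proof of the theorem other than the original one.

\textbf{Single pass.} Splitting the error into two linear recursions is standard~\cite{bm,db}, as is the martingale representation of the averaged iterate~\cite{pj}. The closest technique to ours is that of Jain et al.~\cite{jain}. Lemma~\ref{lem:noise} follows their idea of first bounding the covariance of the iterates by a multiple of the identity. The computation in Lemma~\ref{lem:drift} is the classical loss bound for the Widrow--Hoff rule~\cite{clw}, with a constant forcing term added. Our contribution is the choice of splitting and of norm that makes these two tools sufficient for multiple passes.

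\textbf{Regularized and spectral estimators.} Comparing regularized empirical and population covariances is a usual step for these estimators~\cite{cdv}, including under (A3)~\cite{fs,zll}. Lemma~\ref{lem:cov} is a known inequality of this type, and a variant appears in~\cite{prb}. We prove it for completeness by the method of Ahlswede and Winter~\cite{aw}, with the dimension-free test function of Hsu, Kakade and Zhang~\cite{hkz}. In the second regime, the rates of~\cite{zll} for spectral algorithms also carry logarithms.

\section{Averaged SGD with multiple passes}

The algorithm samples with replacement and uses a constant step-size.
\begin{itemize}
\item \textbf{Initialization}: $\theta_0=0$ and $\gamma=1/(4R^2)$.
\item \textbf{Iteration}: with $i(1),\dots,i(t)$ independent and uniform on $\{1,\dots,n\}$,
\[
\theta_u=\theta_{u-1}+\gamma\big(y_{i(u)}-f_{\theta_{u-1}}(x_{i(u)})\big)\Phi(x_{i(u)}).
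\]
\item \textbf{Output}: $\bar\theta_t=\frac1t\sum_{u=1}^t\theta_u$. A bar always denotes this average.
\end{itemize}

\subsection{Convergence rates and number of passes}

Throughout, $n,t\geq2$, and the constants in $O(\cdot)$ and $\Theta(\cdot)$ do not depend on $n$ or $t$. Complete proofs are in the Appendix.

\begin{thm}\label{thm:rates}
Assume (A1)--(A5).
\begin{itemize}
\item[(i)] If $\mu\alpha<2r\alpha+1<\alpha$ and $t=\Theta(n^{\alpha/(2r\alpha+1)})$, then
\[\E F(\bar\theta_t)-F_*=O\big(n^{-2r\alpha/(2r\alpha+1)}\big).\]
\item[(ii)] If $\mu\alpha\geq2r\alpha+1$ and $t=\Theta((n/\log n)^{1/\mu})$, then
\[\E F(\bar\theta_t)-F_*=O\big((n/\log n)^{-2r/\mu}\big).\]
\item[(iii)] If $\mu\alpha\geq2r\alpha+1$ and $t=\Theta((n\log n)^{1/\mu})$, then
\[\E F(\bar\theta_t)-F_*=O\big(n^{-2r/\mu}(\log n)^{1+4/\mu}\big).\]
This improves to $O(n^{-2r/\mu})$ if $\h$ has finite dimension or, more generally, if (A3) and (A4) hold for some $\mu'<\mu$ and some $\alpha'$ with $\mu>2r+1/\alpha'$.
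\end{itemize}
\end{thm}

All three parts follow from one bound.

\begin{thm}\label{thm:main}
Assume (A1)--(A5) with $r\leq1/2$ and $\mu>0$, and let
$w=\max\big\{1,\frac t4\big(64\kappa_\mu^2\frac{\log t}{n}\big)^{1/\mu}\big\}$. Then
\[
\E F(\bar\theta_t)-F_*\leq 33\,w\,\frac{S^2}{(\gamma t)^{2r}}+360\,w^2\,\frac{\sigma^2(\gamma t)^{1/\alpha}\tr\Sigma^{1/\alpha}}{\min\{n,t\}}+\frac{M^2}{t}.
\]
\end{thm}

\paragraph{Sketch of proof.} Let $\lambda=1/(\gamma t)$ and let $g\in\h$ be the truncation of $f_*$ to the eigenvalues above $\lambda$. Given the sample, $\theta_u-g$ is an SGD recursion with i.i.d.\ inputs, driven by the residuals
\[
y_i-f_g(x_i)=\underbrace{f_*(x_i)-f_g(x_i)}_{\text{small in mean square}}+\underbrace{y_i-f_*(x_i)}_{\text{bounded}}.
\]
An energy inequality suits the first term, since it only involves second moments. A covariance bound suits the second, provided that the corresponding gradient noise is centered. Given the sample, this noise has a nonzero mean $b$, which we move to the energy inequality. We pay for this with $\|b\|^2_{(\hS+\lambda I)^{-1}}$, where $\hS$ is the empirical covariance. This is the usual statistical variance, of order $\lambda^{-1/\alpha}/n$. The error is thus bounded in the norm of $\hS+\lambda I$, and (A3) is used once, to replace $\hS$ by $\Sigma$.

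\paragraph{Comparison with the original argument.} In~\cite{prb} the whole residual of the batch iterate is treated as bounded noise, which is why that iterate must be controlled in uniform norm. This brings in a factor that grows with $n$ when $\mu>2r$~\cite[Lemma~5 and Remark~1]{prb}. No such factor arises here. Moreover, the labels enter our estimates only through second moments and the bounds in (A2), so no vector concentration inequality is needed.

\section{Kernel methods and the logarithm in the second regime}

\subsection{Dependence on the dimension}

Theorem~\ref{thm:main} does not involve the dimension, so it applies directly to kernel methods. The same holds for Theorem~\ref{thm:rates}, except that the constant in its last sentence depends on $\kappa_{\mu'}$ and $\tr\Sigma^{1/\alpha'}$.

Part (ii) is the dimension-free statement that corresponds to the estimates of~\cite{prb}. Corollary~3 there takes $\lambda=1/(\gamma t)$ of order $(\log n/n)^{1/\mu}$, and the bound it invokes, Theorem~3 there, contains the term $\lambda^{2r}$.

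\subsection{A lower bound}

The logarithm cannot be dropped from the rate, either for the printed number of iterations or for the one used in the original proof.

\begin{prop}\label{prop:lower}
Let $\alpha>1$, $r>0$ and $\mu\leq1$ satisfy $\mu\alpha\geq2r\alpha+1$. Let $t_n=\Theta((n\log n)^{1/\mu})$ or $t_n=\Theta((n/\log n)^{1/\mu})$. There is a problem satisfying (A1)--(A5), with $y=f_*(x)$ almost surely, for which
\[
\limsup_{n\to\infty}\ n^{2r/\mu}\big(\E F(\bar\theta_{t_n})-F_*\big)=\infty.
\]
\end{prop}

\section{Conclusion}

The rates of multi-pass averaged SGD follow from two single-pass estimates applied to the empirical distribution, together with one comparison of covariances. Two questions remain. (a) The discussion after the theorem in~\cite{prb} mentions the choice $t=\Theta(n^{1/\mu})$. For it, Theorem~\ref{thm:main} gives $n^{-2r/\mu}$ only up to a logarithmic factor, and we do not know whether that factor is necessary. (b) Our proof relies on the independence of the indices, so it does not cover cycling or reshuffling.

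\appendix
\section*{Appendix}

\begin{itemize}
\item Section~\ref{app:sgd} bounds an averaged SGD recursion whose noise need not be centered.
\item Section~\ref{app:cov} compares the empirical and population covariances.
\item Section~\ref{app:proof} combines the two to prove Theorems~\ref{thm:rates} and~\ref{thm:main}.
\item Section~\ref{app:lower} proves Proposition~\ref{prop:lower}. It plays no role in the upper bounds.
\end{itemize}

\section{A general result for SGD with non-centered noise}\label{app:sgd}

Let $(z_u,a_u,\varepsilon_u)_{u\geq1}$ be i.i.d.\ copies of a triple $(z,a,\varepsilon)\in\h\times\R\times\R$ with $\|z\|\leq R$, $\E a^2<\infty$ and $|\varepsilon|\leq\sigma$. The three components may depend on one another. Starting from a deterministic $\delta_0$, let
\begin{equation}\label{eq:rec}
\delta_u=(I-\gamma z_u\otimes z_u)\delta_{u-1}+\gamma(a_u+\varepsilon_u)z_u.
\end{equation}

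\begin{prop}\label{prop:sgd}
Let $H=\E[z\otimes z]$, $b=\E[\varepsilon z]$, $\gamma R^2\leq1/4$ and $\lambda=1/(\gamma t)$. Then
\[
\E\|\bar\delta_t\|_{H_\lambda}^2\leq16\big(\lambda\|\delta_0\|^2+\E a^2\big)+80\|b\|^2_{H_\lambda^{-1}}+\frac{10\sigma^2}{t}\tr(HH_\lambda^{-1}).
\]
\end{prop}

\subsection{Proof principle}

By linearity, $\delta_u=\beta_u+\nu_u$, where
\begin{align*}
\beta_u&=(I-\gamma z_u\otimes z_u)\beta_{u-1}+\gamma(a_uz_u+b), & \beta_0&=\delta_0,\\
\nu_u&=(I-\gamma z_u\otimes z_u)\nu_{u-1}+\gamma(\varepsilon_uz_u-b), & \nu_0&=0.
\end{align*}
Since $\|\bar\delta_t\|_{H_\lambda}^2\leq2\|\bar\beta_t\|_{H_\lambda}^2+2\|\bar\nu_t\|_{H_\lambda}^2$, the proposition follows from the next two lemmas.

\subsection{The drift recursion}

\begin{lemma}\label{lem:drift}
With $D=\E a^2+5\|b\|^2_{H_\lambda^{-1}}$, we have $\E\|\bar\beta_t\|^2_{H_\lambda}\leq8(\lambda\|\delta_0\|^2+D)$.
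\end{lemma}

\begin{proof}
Let $p=\langle\beta_u,z_{u+1}\rangle$, so that $\beta_{u+1}=\beta_u+\gamma(a_{u+1}-p)z_{u+1}+\gamma b$. Expanding the square and using $2\gamma R^2\leq1$,
\begin{align*}
\|\beta_{u+1}\|^2-\|\beta_u\|^2&\leq2\gamma(a_{u+1}-p)p+2\gamma\langle b,\beta_u\rangle+\gamma(a_{u+1}-p)^2+2\gamma^2\|b\|^2\\
&=\gamma\big(a_{u+1}^2-p^2+2\langle b,\beta_u\rangle+2\gamma\|b\|^2\big).
\end{align*}
By independence, $\E p^2=\E\|\beta_u\|^2_{H_\lambda}-\lambda\E\|\beta_u\|^2$. Also $2\langle b,\beta_u\rangle\leq\frac12\|\beta_u\|^2_{H_\lambda}+2\|b\|^2_{H_\lambda^{-1}}$, and $2\gamma\|b\|^2\leq3\|b\|^2_{H_\lambda^{-1}}$ because $\gamma H_\lambda\lp\frac32I$. Therefore
\[
\E\|\beta_{u+1}\|^2+\frac\gamma2\E\|\beta_u\|^2_{H_\lambda}\leq\Big(1+\frac1t\Big)\E\|\beta_u\|^2+\gamma D.
\]
Multiply by $(1+1/t)^{-u-1}$ and sum over $u=0,\dots,t$. The terms $\E\|\beta_u\|^2$ telescope. Each weight is at least $1/4$ and the weights sum to at most $t$, so
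\[
\frac\gamma8\sum_{u=0}^t\E\|\beta_u\|^2_{H_\lambda}\leq\|\delta_0\|^2+\gamma tD.
\]
Divide by $\gamma t/8$ and use the convexity of $\|\cdot\|^2_{H_\lambda}$.
\end{proof}

\subsection{The centered recursion}

\begin{lemma}\label{lem:noise}
We have $\E\|\bar\nu_t\|^2_{H_\lambda}\leq5\sigma^2\tr(HH_\lambda^{-1})/t$.
\end{lemma}

\begin{proof}
The vector $\xi_u=\varepsilon_uz_u-b$ is centered and $\E[\xi_u\otimes\xi_u]\lp\sigma^2H$. The iterate $\nu_{u-1}$ is centered and independent of $(z_u,\xi_u)$, so cross terms vanish in the two covariance computations below.

First, $\E[\nu_u\otimes\nu_u]\lp\gamma\sigma^2I$ by induction. Indeed, since $(I-\gamma z\otimes z)^2\lp I-\gamma z\otimes z$,
\[
\E[\nu_u\otimes\nu_u]\lp\gamma\sigma^2(I-\gamma H)+\gamma^2\sigma^2H=\gamma\sigma^2I.
\]
Next, write $\nu_u=(I-\gamma H)\nu_{u-1}+\gamma\zeta_u$ with $\zeta_u=\xi_u+(H-z_u\otimes z_u)\nu_{u-1}$. The $\zeta_u$ are martingale differences, and
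\[
\E[\zeta_u\otimes\zeta_u]\lp\sigma^2H+\gamma\sigma^2\E(H-z\otimes z)^2\lp(1+\gamma R^2)\sigma^2H\lp\tfrac54\sigma^2H.
\]
Unrolling gives $\bar\nu_t=\frac1t\sum_{k=1}^tQ_k\zeta_k$ with $Q_k=\gamma\sum_{j=0}^{t-k}(I-\gamma H)^j$. The operator $Q_k$ commutes with $H$, and both $HQ_k$ and $\lambda Q_k$ lie between $0$ and $I$. Hence $Q_kH_\lambda Q_k\lp4H_\lambda^{-1}$. By orthogonality of martingale differences,
\[
\E\|\bar\nu_t\|^2_{H_\lambda}\leq\frac4{t^2}\sum_{k=1}^t\E\|\zeta_k\|^2_{H_\lambda^{-1}}\leq\frac{5\sigma^2}{t}\tr(HH_\lambda^{-1}).\qedhere
\]
\end{proof}

\section{Comparing the empirical and population covariances}\label{app:cov}

Let $\hS=\frac1n\sum_{i=1}^n\Phi(x_i)\otimes\Phi(x_i)$. We use the Golden--Thompson inequality~\cite[Section~IX.3]{bhatia}: $\tr e^{A+B}\leq\tr(e^Ae^B)$ for real symmetric matrices $A$ and $B$.

\begin{lemma}\label{lem:cov}
Assume (A1)--(A3). If $\tau>0$ and $s\geq2$ satisfy $16s\kappa_\mu^2(R^2/\tau)^\mu\leq n$, then $\Sigma_\tau\lp2\hS_\tau$ with probability at least $1-e^{-s}R^2/\tau$.
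\end{lemma}

\begin{proof}
Let $L=n/(16s)$, $v_i=\Sigma_\tau^{-1/2}\Phi(x_i)$ and $C=\E[v_i\otimes v_i]=\Sigma\Sigma_\tau^{-1}$. Then $C\lp I$ and $\tr C\leq R^2/\tau$. Since $\tau^\mu\Sigma^{1-\mu}\lp\Sigma_\tau$, (A3) gives $\|v_i\|^2\leq L$. Set $X_i=(C-v_i\otimes v_i)/(4L)$ and $Y_k=X_1+\dots+X_k$. The event $\Sigma_\tau\lp2\hS_\tau$ is exactly the event $Y_n\lp2sI$.

Suppose first that the dimension is finite. We have $\E X_i=0$, $X_i\lp I$ and $\E X_i^2\lp C/(16L)=\frac snC$. As $e^x\leq1+x+x^2$ for $x\leq1$, it follows that $\E e^{X_i}\lp I+\frac snC$. Let $\psi(x)=e^x-1-x\geq0$ and $c_k=\E\tr\psi(Y_k)=\E\tr(e^{Y_k}-I)$. By Golden--Thompson and independence,
\[
c_k-c_{k-1}\leq\frac sn\E\tr(Ce^{Y_{k-1}})=\frac sn\Big(\tr C+\E\tr\big(C\psi(Y_{k-1})\big)\Big)\leq\frac sn(\tr C+c_{k-1}).
\]
Thus $c_n\leq(e^s-1)\tr C$. If $Y_n$ has an eigenvalue above $2s$, then $\tr\psi(Y_n)\geq\psi(2s)\geq e^s(e^s-1)$, because $e^s\geq1+2s$. By Markov's inequality this has probability at most $e^{-s}\tr C$.

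In infinite dimension, apply the previous paragraph to the projections of the $v_i$ on the first $d$ vectors of an orthonormal basis. As $d\to\infty$, the corresponding failure events increase to the complement of $\{Y_n\lp2sI\}$.
\end{proof}

\section{Proof of the main results}\label{app:proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{The comparison vector.} Let $\lambda=1/(\gamma t)$ and $g=\sum_{\lambda_m>\lambda}\lambda_m^{r-1/2}\phi_me_m$. Since $0\leq2r\leq1$, and since $x/(x+\lambda)\leq(x/\lambda)^{1/\alpha}$ for $x\geq0$,
\begin{align}
\Delta&:=\lambda\|g\|^2+\|f_*-f_g\|_{L_2}^2=\sum_{\lambda_m>\lambda}\lambda\lambda_m^{2r-1}\phi_m^2+\sum_{\lambda_m\leq\lambda}\lambda_m^{2r}\phi_m^2\leq\lambda^{2r}S^2,\label{eq:approx}\\
N&:=\tr(\Sigma\Sigma_\lambda^{-1})\leq\lambda^{-1/\alpha}\tr\Sigma^{1/\alpha}.\label{eq:dim}
\end{align}

\paragraph{Conditioning on the sample.} Let $\G$ be the $\sigma$-field generated by the sample. Given $\G$, the sequence $\delta_u=\theta_u-g$ follows~\eqref{eq:rec} with $\delta_0=-g$ and the i.i.d.\ inputs
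\[
z_u=\Phi(x_{i(u)}),\qquad a_u=(f_*-f_g)(x_{i(u)}),\qquad\varepsilon_u=y_{i(u)}-f_*(x_{i(u)}).
\]
Here $H=\hS$ and $b=\frac1n\sum_i(y_i-f_*(x_i))\Phi(x_i)$. Proposition~\ref{prop:sgd} gives
\begin{equation}\label{eq:cond}
\E\big[\|\bar\theta_t-g\|^2_{\hS_\lambda}\,\big|\,\G\big]\leq16\hat\Delta+80\|b\|^2_{\hS_\lambda^{-1}}+\frac{10\sigma^2}{t}\tr(\hS\hS_\lambda^{-1}),
\end{equation}
where $\hat\Delta=\lambda\|g\|^2+\frac1n\sum_i(f_*-f_g)(x_i)^2$. By~\eqref{eq:orth}, $b$ is an average of $n$ independent centered vectors. Therefore
\begin{equation}\label{eq:means}
\E\hat\Delta=\Delta,\qquad\E\|b\|^2_{\Sigma_\lambda^{-1}}\leq\frac{\sigma^2N}{n},\qquad\E\tr(\hS\Sigma_\lambda^{-1})=N.
\end{equation}

\paragraph{Changing the norm.} By the definition of $w$, Lemma~\ref{lem:cov} applies with $s=4\log t$ and $\tau=w\lambda$, for which $R^2/\tau=t/(4w)$. It provides an event $\Omega\in\G$, of probability at least $1-t^{-3}$, on which
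\[
\Sigma_\lambda\lp\Sigma_\tau\lp2\hS_\tau\lp2w\hS_\lambda,\qquad\text{and hence}\qquad\hS_\lambda^{-1}\lp2w\Sigma_\lambda^{-1}.
\]
We use the first inequality on the left of~\eqref{eq:cond} and the second on the right, and then take expectations with~\eqref{eq:means}:
\[
\E\big[\mathbf 1_\Omega\|\bar\theta_t-g\|_\Sigma^2\big]\leq2w\Big(16\Delta+\frac{160w\sigma^2N}{n}+\frac{20w\sigma^2N}{t}\Big)\leq32w\Delta+\frac{360w^2\sigma^2N}{\min\{n,t\}}.
\]
On $\Omega$ we use $F(\bar\theta_t)-F_*\leq\|\bar\theta_t-g\|_\Sigma^2+\Delta$, which follows from~\eqref{eq:orth}. Outside $\Omega$ a crude bound suffices. Each $I-\gamma z_u\otimes z_u$ is a contraction, so $\|\theta_u\|\leq u\gamma MR$ and $F(\bar\theta_t)\leq\frac12M^2(1+t/4)^2\leq M^2t^2$. Altogether,
\[
\E F(\bar\theta_t)-F_*\leq33w\Delta+\frac{360w^2\sigma^2N}{\min\{n,t\}}+\frac{M^2}{t},
\]
and~\eqref{eq:approx} and~\eqref{eq:dim} conclude the proof.\qed

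\subsection{Proof of Theorem~\ref{thm:rates}}

The value $\mu=0$ can occur only in (i). There we may replace it by a small $\mu>0$, because $\Sigma\lp R^{2\mu}\Sigma^{1-\mu}$. In all cases $2r+1/\alpha\leq1$, so $r\leq1/2$ and $t^{-1}\leq t^{1/\alpha-1}\leq t^{-2r}$. Theorem~\ref{thm:main} then reads
\begin{equation}\label{eq:short}
\E F(\bar\theta_t)-F_*=O\Big(w^2\,t^{-2r}\Big(1+\frac{t^{2r+1/\alpha}}{n}\Big)\Big),\qquad w^\mu=O\Big(1+\frac{t^\mu\log t}{n}\Big).
\end{equation}

In (i), $t^{2r+1/\alpha}=\Theta(n)$ and $\mu<2r+1/\alpha$. In (ii), $t^\mu\log t=O(n)$ and $2r+1/\alpha\leq\mu$. In both cases the two ratios in~\eqref{eq:short} are bounded, so the excess risk is $O(t^{-2r})$, which is the stated rate.

In (iii), $w=O((\log n)^{2/\mu})$, $t^{2r+1/\alpha}/n=O(\log n)$ and $t^{-2r}=O(n^{-2r/\mu})$, which gives the first bound. For the second, apply~\eqref{eq:short} with $(\mu',\alpha')$ in place of $(\mu,\alpha)$, taking $\mu'>0$ as above. Both ratios are bounded, because $\mu'$ and $2r+1/\alpha'$ are smaller than $\mu$. In finite dimension such exponents exist: $\Phi(x)$ lies in the range of $\Sigma$ almost surely, so (A3) and (A4) hold for all exponents, and $\mu>2r$.\qed

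\section{Proof of the lower bound}\label{app:lower}

We prove Proposition~\ref{prop:lower}. The example is made of pairs of points. Stopping early underfits one point of a pair. Stopping late produces a large error at the other point when it is missing from the sample.

\paragraph{Construction.} For $k\geq3$ we choose an integer $n_k\geq2^k$ and set
\[
T_k=t_{n_k},\qquad p_k=2^{-k}T_k^{-2r},\qquad\varrho_k=T_kn_k^{-1/\mu}.
\]
We have $0<2r<\mu\leq1$, and $t_nn^{-1/\mu}$ tends to $0$ or to $\infty$. So we can take $n_k$ large enough that
\[
p_k\geq\max\{T_k^{-\mu},32/n_k\}\qquad\text{and}\qquad\varrho_k^{-2r}+\varrho_k^{1-2r}\geq4^k.
\]
Let $h_0$ and $(h_k,h_k')_{k\geq3}$ form an orthonormal basis of $\h$. The distribution is the following.
\begin{center}
\begin{tabular}{cccc}
\toprule
$x$ & probability & $\Phi(x)$ & $y$\\
\midrule
$A_k$ & $1/n_k$ & $n_k^{(1-1/\mu)/2}\,h_k$ & $0$\\
$B_k$ & $p_k$ & $(h_k+h_k')/\sqrt{2p_kT_k}$ & $1$\\
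$o$ & the remainder (at least $1/2$) & $h_0$ & $0$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Checking the assumptions.} For $\vartheta_k=\sqrt{2p_kT_k}\,h_k'$, the function $f_{\vartheta_k}$ is the indicator of $B_k$. Hence $y=f_*(x)$ with $f_*=\sum_kf_{\vartheta_k}$. Since $p_kT_k\geq1$, (A2) holds with $R=M=1$, and $\gamma=1/4$.

For (A3), consider a point $x$ of probability $q$ and let $\ell=q\|\Phi(x)\|^2$. We have $q\,\Phi(x)\otimes\Phi(x)\lp\Sigma$. Taking a power in $[0,1]$ preserves the order between positive semi-definite matrices~\cite[Theorem~V.1.9]{bhatia}, and $\Sigma$ is block diagonal with finite blocks. Thus $q\ell^{-\mu}\Phi(x)\otimes\Phi(x)\lp\Sigma^{1-\mu}$. The ratio $\ell^\mu/q$ equals $1$ at $A_k$, equals $T_k^{-\mu}/p_k\leq1$ at $B_k$, and is at most $2$ at $o$. So (A3) holds with $\kappa_\mu^2=2$.

The $k$-th block of $\Sigma$ has size two and trace $n_k^{-1/\mu}+1/T_k=O(2^{-k/2})$, which gives (A4). Finally, (A5) follows from H\"older's inequality:
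\[
S^2=\sum_k\langle\vartheta_k,\Sigma^{1-2r}\vartheta_k\rangle\leq\sum_k\|\vartheta_k\|^{4r}\|\vartheta_k\|_\Sigma^{2-4r}=\sum_k(2p_kT_k)^{2r}p_k^{1-2r}\leq\sum_k2^{1-k}.
\]

\paragraph{The risk at $n=n_k$.} We drop the index $k$. Let $\hat p$ be the fraction of the sample equal to $B$. Consider the event that $A$ is absent from the sample and $|\hat p-p|\leq p/2$. By Chebyshev's inequality its probability is at least $(1-1/n)^n-4/(np)\geq1/8$.

On this event, the component of each iterate in the $k$-th block is a multiple of $\Phi(B)$. With $c=f_{\bar\theta_T}(B)$, this gives $f_{\bar\theta_T}(A)^2=c^2np\varrho/2$, so that
\[
\|f_{\bar\theta_T}-f_*\|_{L_2}^2\geq p(1-c)^2+c^2p\varrho/2.
\]
Each draw of $B$ multiplies $1-f_{\theta_u}(B)$ by $1-1/(4pT)$, and the other draws leave it unchanged. Therefore
\[
\E[f_{\theta_u}(B)\,|\,\G]=1-(1-\eta)^u,\qquad\eta=\frac{\hat p}{4pT}\in\Big[\frac1{8T},\frac1{2T}\Big].
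\]
For $u\leq T$ this lies between $u\eta/2$ and $u\eta$, so $1/32\leq\E[c\,|\,\G]\leq1/2$. By Jensen's inequality and~\eqref{eq:orth},
\[
\E F(\bar\theta_T)-F_*\geq2^{-15}p(1+\varrho)=2^{-15-k}\big(\varrho^{-2r}+\varrho^{1-2r}\big)n^{-2r/\mu}\geq2^{k-15}n^{-2r/\mu}.
\]
Letting $k\to\infty$ proves the proposition.\qed

\end{document}
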